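# A First-Order Proof of the Worst-Case Bound for Certified Edge Unlearning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certified Edge Unlearning (CEU), due to Wu, Shen, Ning, Wang and Wang, removes a batch of edges from a trained Graph Neural Network (GNN) by one parameter update. Its main theorem is a worst-case bound on the gradient that remains after the update. We derive this bound, with its exact constant, in a few lines from one observation: all Hessians of the training objective, before and after the removal, have their eigenvalues in the same interval. The proof needs no second-order remainder, no analysis of message passing, and no bound on the features or the trained parameters. It applies when the regularization rate satisfies $\lambda^3\le c_1\gamma_1\gamma_2$, where $c_1,\gamma_1,\gamma_2$ are the regularity constants of the loss. The published statement has no restriction on $\lambda$, and we show that it is false without one. A short refinement extends the range of $\lambda$, and the resulting range is optimal up to an absolute constant.

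**CCS CONCEPTS:** • Security and privacy → Privacy protections; • Theory of computation → Convex optimization.

**KEYWORDS:** Edge unlearning, gradient residual, influence functions

## 1 INTRODUCTION

Data protection laws allow people to withdraw data that has already been used for training. In a social network, the withdrawn item may be a relationship, that is, an edge of the graph on which a GNN was trained. Since retraining after each request is expensive, one would like to correct the model cheaply and prove that the correction is accurate.

Wu et al. [13] proposed CEU for this purpose. They measure accuracy by the *gradient residual*, the gradient of the retraining objective at the corrected parameters. Their main theorem [13, Theorem 8] bounds its norm in the worst case. The proof passes through a quadratic Taylor remainder, the logits of the network, the features of the deleted neighbors, and the norm of the trained parameters.

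In this paper, we show that all four steps can be dropped. The stated bound decays as $1/|V|$, and the update already has length of order $1/|V|$. An estimate of the residual that is *linear* in the update is therefore enough.

**Our contributions.**

► **A first-order proof.** For every $\lambda>0$ and every value of the training noise, we prove that the residual is at most $\lambda^3/(c_1\gamma_1\gamma_2)$ times the bound of [13] (Theorem 2). This gives their theorem, or a stronger one, whenever $\lambda^3\le c_1\gamma_1\gamma_2$. The whole proof is Appendix A.1.

► **A wider range.** One further use of the triangle inequality gives a bound of order $1/|V|^2$. It extends the admissible range of $\lambda$ and corrects the data-dependent bound of [13] (Theorem 3).

► **Necessity of a restriction.** We do not prove the published statement for all $\lambda$, because it is false. It fails for a one-layer network with cross-entropy loss on a graph with a single edge (Proposition 4). Up to an absolute constant, our condition is the weakest possible (Theorem 5).

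## 2 RELATED WORK

**Exact machine unlearning.** Exact methods reproduce the outcome of retraining, often by splitting the data and retraining only the affected parts [1, 2]. They leave no residual to estimate.

**Approximate machine unlearning.** Guo et al. [6] introduced certification through the gradient residual. They bound the residual of a Newton step by a quadratic remainder, using the Hessian of the *retained* data. Chien et al. [3] and Yi and Wei [14] carry this approach to linear GNNs by adding estimates for feature propagation. CEU uses the Hessian of the *original* graph, so these results do not apply to it directly. Warnecke et al. [11] study an update of the same form for features and labels, and also give a first-order analysis of a plain gradient step. Dong et al. [4] bound a different quantity, the distance to the retrained parameters. The closest correct analysis that we know of for the original-data Hessian is that of the infinitesimal jackknife [5, 10, 12]. In particular, Theorem 3 is the residual counterpart of the two-term distance bound of Suriyakumar and Wilson [10, Lemma 1], and we claim no new idea for it.

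**Origin of the tools.** The integral identity in Appendix A.1 is standard for Newton methods with an approximate Jacobian [7]. Bounding a change of gradient by counting the changed terms appears in [6] and in Pan et al. [9]. Lemma 6 is a form of Landau's inequality [8]. Our contribution is the observation that the first two tools and an eigenvalue comparison already give the bound of [13], together with the analysis of when that bound is true.

## 3 PROBLEM FORMULATION

**Problem setup.** Let $G=(V,E)$ be a simple undirected graph with $n=|V|$, and let $E_{\rm UL}\subseteq E$ be a nonempty set of edges to remove. For $\theta\in\mathbb R^d$, we write the loss of node $v$ before and after the removal as

$$L_v(\theta)=L(\theta;v,E),\qquad L_v^-(\theta)=L(\theta;v,E\setminus E_{\rm UL}).$$

In an $\ell$-layer GNN, these functions agree outside the set $V_{E_{\rm UL}}$ of nodes within $\ell$ hops of an endpoint of a removed edge. Let $m$ be the number of nodes with $L_v\ne L_v^-$. Norms are Euclidean for vectors and spectral for matrices.

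**Size of a request.** Wu et al. measure a request by $N=\sum_v n_v$. Their statement sums numbers of neighbors over "$v\in E_{\rm UL}$". Their proof, which treats one layer with sum aggregation, sums numbers of *lost* neighbors over $V_{E_{\rm UL}}$. We use only

$$N\ge m\quad\text{and}\quad N\ge2. \tag{1}$$

In their one-layer model, (1) holds under both conventions, since only endpoints change their loss and each endpoint loses a neighbor. For a general $\ell$-layer model, we take $N$ to be the sum of the degrees in $G$ over $V_{E_{\rm UL}}$. Then (1) holds because each node of that set has a neighbor. It also holds if one sums the numbers of $\ell$-hop neighbors over the endpoints.

**Certified guarantee.** To pass from a residual bound to $(\epsilon,\delta)$-unlearning, Wu et al. quote [6, Theorem 3] as their Theorem 7. We neither reprove nor use that step. It requires a residual bound that does not depend on the training noise, and our worst-case bounds have this property.

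## 4 METHODOLOGY

We recall the two steps of CEU [13, Section 4], which we analyze unchanged.

### 4.1 Step 1: Training with a Perturbed Loss

For a regularization rate $\lambda>0$ and a noise vector $b\in\mathbb R^d$, let

$$F(\theta)=\frac1n\sum_{v\in V}L_v(\theta)+\frac\lambda2\|\theta\|^2+b^\top\theta .$$

Define $F^-$ in the same way from the losses $L_v^-$. The trained model is $\tilde\theta_{\rm OR}=\arg\min F$. CEU draws $b$ from a Gaussian distribution, but our upper bounds hold for each fixed $b$.

### 4.2 Step 2: The Influence Update

Let

$$H=\nabla^2F(\tilde\theta_{\rm OR}),\qquad 
\Delta=\sum_{v\in V_{E_{\rm UL}}}\big(\nabla L_v-\nabla L_v^-\big)(\tilde\theta_{\rm OR}),\qquad 
s=\frac1nH^{-1}\Delta .$$

The unlearned model and its gradient residual are

$$\tilde\theta_{\rm UL}=\tilde\theta_{\rm OR}+s,\qquad r=\nabla F^-(\tilde\theta_{\rm UL}).$$

## 5 CERTIFIED UNLEARNING GUARANTEE

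We work under Assumption 6 of [13], applied to each node loss as a function of $\theta$. We omit its requirements of strict convexity and bounded features.

**Assumption 1.** *Every $L_v$ and $L_v^-$ is convex and twice differentiable. Its gradient has norm at most $c_1$ and is $\gamma_2$-Lipschitz, and its Hessian is $\gamma_1$-Lipschitz, where $c_1,\gamma_1,\gamma_2>0$.*

In our notation, the main theorem of Wu et al. [13, Theorem 8] asserts

$$\|r\|\le B,\qquad\text{where}\quad B=\frac{\gamma_1\gamma_2^2c_1^2}{\lambda^4n}N^2. \tag{2}$$

Their data-dependent bound [13, Theorem 9] asserts

$$\|r\|\le\gamma_1\|s\|^2. \tag{3}$$

Put $q=\lambda^3/(c_1\gamma_1\gamma_2)$. Our main result is the following.

**Theorem 2 (Worst-case Bound).** *Under Assumption 1, for every $\lambda>0$ and every $b$,*

$$\|r\|\;\le\;\gamma_2\|s\|\;\le\;\frac{2c_1\gamma_2m}{\lambda n}\;\le\;qB .$$

*In particular, (2) holds whenever $\lambda^3\le c_1\gamma_1\gamma_2$.*

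The proof is in Appendix A.1. The residual is an average of differences of two Hessians, applied to $s$. Both Hessians have their eigenvalues in $[\lambda,\lambda+\gamma_2]$, so each difference has norm at most $\gamma_2$. Table 1 compares this argument with the original one.

**Table 1: Ingredients of the two proofs.**

| Task | Wu et al. [13, Appendix A.4] | Theorem 2 |
|---|---|---|
| Bound $r$ in terms of $s$ | Quadratic remainder from the Lipschitz Hessian | Eigenvalue comparison |
| Bound $\Delta$ | Lipschitz estimate through the logits | Count $2m$ gradients |
| Bound the change of logits | Expand the aggregation and bound the features | Not needed |
| Bound $\tilde\theta_{\rm OR}$ | Estimate imported from [3] | Not needed |

The condition $q\le1$ is mild. Consider a linear GNN with logistic loss in which some node has an aggregated feature vector of norm $R$. Any valid constants satisfy $c_1\ge R$, $\gamma_2\ge R^2/4$ and $\gamma_1\ge R^3/(6\sqrt3)$, so $q\le1$ whenever $\lambda\le R^2/(2\sqrt3)$. At the value $\lambda=0.01$ used in [13], one node with $R\ge0.19$ suffices.

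Theorem 2 does not use the Lipschitz constant of the Hessian, which cancels in $qB$. Using it improves the dependence on $n$.

**Theorem 3 (Data-dependent Bound).** *Under Assumption 1, for every $\lambda>0$ and every $b$,*

$$\|r\|\;\le\;\frac{\gamma_1}2\|s\|^2+\frac{\gamma_2m}{n}\|s\|\;\le\;\frac2n\Big(q+\frac{\lambda^2}{\gamma_2^2}\Big)B .$$

The proof is in Appendix A.2. Together, the two theorems give

$$\|r\|\le\rho B,\qquad\text{where}\quad\rho=\min\Big\{q,\ \frac2n\Big(q+\frac{\lambda^2}{\gamma_2^2}\Big)\Big\}. \tag{4}$$

Thus (2) holds whenever $\rho\le1$. For any fixed $\lambda,c_1,\gamma_1,\gamma_2$, this includes all sufficiently large graphs.

## 6 TIGHTNESS OF BOUNDS

This section explains why a condition on $\lambda$ cannot be avoided. Theorems 2 and 3 do not depend on it.

### 6.1 Failure of the Unrestricted Statements

**Proposition 4.** *For every $n\ge2$, there is a one-layer GNN with sum aggregation and binary cross-entropy loss, on a graph with $n$ nodes and one edge, with the following properties.*

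1. *Assumption 1 holds with $c_1=2$ and $\gamma_1=\gamma_2=1$. All node losses are strictly convex, and all features have norm 1.*
2. *Inequality (2) fails if $\lambda^3\ge16n$.*
3. *Inequality (3) fails if $\lambda\ge1/2$. When $n=2$, it fails for every $\lambda>0$.*

*Each failure occurs on an open interval of values of $b$, and hence with positive probability.*

The proof is in Appendix A.3. For the same model, Theorem 3 proves (2) when $\lambda^3+2\lambda^2\le n$, so the true threshold for $\lambda$ has order $n^{1/3}$. A different convention for the constants of the loss would not rescue (2): the residual in this example is at least $3/(2n^2(\lambda+1))$, whereas $B$ decays as $\lambda^{-4}$.

The example exposes two gaps in [13, Appendix A.4]. First, Eqn. (22) there treats $H$ as a Hessian of $F^-$, although CEU uses the Hessian of $F$. This loses the linear term of Theorem 3. Second, step (a) there bounds $\Delta$ by the change of the logits. In our example the logits do not change, yet $\Delta=-1$.

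### 6.2 Optimality of the Condition

**Theorem 5 (Lower Bound).** *Let $n\ge2$ and $c_1,\gamma_1,\gamma_2,\lambda>0$ satisfy $\gamma_2^2\le2c_1\gamma_1$ and $\rho>1$. There are a one-layer GNN on $n$ nodes, a request and a value of $b$ such that Assumption 1 holds, the losses are strictly convex, the features have norm 1, and $\|r\|\ge2^{-13}\rho B$.*

The proof is in Appendix A.4. For such constants, (2) therefore holds for all models if $\rho\le1$ and fails for some model if $\rho>2^{13}$. The hypothesis on $\gamma_2$ only excludes a needlessly large choice of that constant, by the following lemma.

**Lemma 6.** *The conditions of Assumption 1 that do not involve $\gamma_2$ imply that every node gradient is $\sqrt{2c_1\gamma_1}$-Lipschitz.*

The proof is in Appendix A.5. The lemma also covers the reading of [13] in which $\gamma_2$ is a Lipschitz constant with respect to the logits. Applying Theorem 2 with the constant $\sqrt{2c_1\gamma_1}$ gives (2) whenever $\lambda^3\le\gamma_2^2\sqrt{c_1\gamma_1/2}$, whatever $\gamma_2$ denotes.

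## 7 CONCLUSION

The worst-case bound for CEU follows from comparing two Hessians and counting the nodes whose loss changes. The argument is independent of the architecture and of the training noise. It requires an upper limit on the regularization rate, without which the bound is false.

One question for future work is the exact threshold, since we have not optimized the constant in Theorem 5. Another is whether an equally short argument can use degree normalization, under which many node losses change but most change very little.

## APPENDIX

## A COMPLETE PROOFS

### A.1 Proof of Theorem 2

*Proof.* Since $\nabla F(\tilde\theta_{\rm OR})=0$, we have $\nabla F^-(\tilde\theta_{\rm OR})=-\Delta/n=-Hs$. The fundamental theorem of calculus gives

$$r=\int_0^1\big(\nabla^2F^-(\tilde\theta_{\rm OR}+ts)-H\big)\,s\;dt. \tag{5}$$

Each node loss is convex with a $\gamma_2$-Lipschitz gradient, so both matrices in (5) lie between $\lambda I$ and $(\lambda+\gamma_2)I$ in the positive semidefinite order. Their difference lies between $-\gamma_2I$ and $\gamma_2I$. Moreover, $\Delta$ is a signed sum of $2m$ gradients of norm at most $c_1$, and $2m\le N^2$ by (1). Hence

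$$\|r\|\le\gamma_2\|s\|\le\frac{\gamma_2\|\Delta\|}{\lambda n}\le\frac{2c_1\gamma_2m}{\lambda n}\le\frac{c_1\gamma_2N^2}{\lambda n}=qB.\qquad\square$$

### A.2 Proof of Theorem 3

*Proof.* Let $H^-=\nabla^2F^-(\tilde\theta_{\rm OR})$. The matrix $n(H^--H)$ is a sum of $m$ differences of matrices between $0$ and $\gamma_2I$, so $\|H^--H\|\le\gamma_2m/n$. Since $\nabla^2F^-$ is $\gamma_1$-Lipschitz, the matrix difference in (5) has norm at most $\gamma_1t\|s\|+\gamma_2m/n$. Integrating over $t$ gives the first inequality. Substituting $\|s\|\le2c_1m/(\lambda n)$ and $m\le N$ bounds the result by

$$\frac{2\gamma_1c_1^2N^2}{\lambda^2n^2}+\frac{2c_1\gamma_2N^2}{\lambda n^2}=\frac2n\Big(\frac{\lambda^2}{\gamma_2^2}+q\Big)B.\qquad\square$$

### A.3 Proof of Proposition 4

*Proof.* We first compute the residual for a family of models that is used again in Appendix A.4.

Take $n$ nodes and a single edge, which is the edge to be removed. Let $d=1$ and give every node the feature $1$. Each node sums its own feature and those of its neighbors. The result $z_v$ is $2$ at the two endpoints before the removal, and $1$ in all other cases. Let the node loss be $g(z_v\theta)$, where $g$ is twice continuously differentiable, $g''>0$ and $g'(0)<0$. Here $m=N=2$ under every convention of Section 3.

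Choose $b=-(n+2)g'(0)/n$, so that $\tilde\theta_{\rm OR}=0$. Then

$$H=\lambda+\Big(1+\frac6n\Big)g''(0),\qquad\Delta=2g'(0),\qquad s=-\tau,\quad\text{where }\tau=\frac{2|g'(0)|}{nH}. \tag{6}$$

The second derivative of $F^-$ is $\lambda+g''$, so (5) becomes

$$r=\frac{6g''(0)}n\,\tau+\int_0^\tau\big(g''(0)-g''(-u)\big)\,du. \tag{7}$$

Now take the cross-entropy loss $g(u)=\log(1+e^{-u})$. It satisfies

$$g'(0)=-\tfrac12,\qquad|g'|\le1,\qquad0<g''\le g''(0)=\tfrac14,\qquad|g'''|\le\tfrac1{6\sqrt3}<\tfrac18 .$$

Since $z_v\in\{1,2\}$, property 1 follows. By (6), we have $H=\lambda+\frac14+\frac3{2n}\le\lambda+1$ and $\tau=1/(nH)$. The integral in (7) is nonnegative, so

$$r\ge\frac{3\tau}{2n}=\frac3{2n^2H}.$$

If $\lambda^3\ge16n$, then $\lambda>3$ and $H<4\lambda/3$. Property 2 follows from

$$r>\frac9{8n^2\lambda}\ge\frac{18}{\lambda^4n}>\frac{16}{\lambda^4n}=B .$$

The right side of (3) equals $\tau/(nH)$, which is less than $3\tau/(2n)$ when $H>2/3$. This is the case if $\lambda\ge1/2$ or $n=2$, which proves property 3.

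Finally, $\tilde\theta_{\rm OR}$ is continuous in $b$ by strong convexity, and hence so are $s$ and $r$. The strict inequalities therefore persist on an open interval around the chosen $b$. □

### A.4 Proof of Theorem 5

*Proof.* Use the family of Appendix A.3 with

$$g'(0)=-\frac{c_1}4,\qquad g''(u)=\frac{\gamma_2}8\,e^{-\gamma_1|u|/\gamma_2}.$$

Then $|g'|\le c_1/4+\gamma_2^2/(8\gamma_1)\le c_1/2$ and $0<g''\le\gamma_2/8$, and $g''$ is $(\gamma_1/8)$-Lipschitz. Since $z_v\in\{1,2\}$, Assumption 1 holds and the losses are strictly convex. Put

$$S=\frac{4c_1}{\lambda n},\qquad U(x)=\min\Big\{\gamma_2x,\ \frac{\gamma_1}2x^2+\frac{2\gamma_2}nx\Big\}.$$

As $N=2$, substitution gives $U(S)=\rho B$.

From $q\ge\rho>1$ we obtain $\lambda^3>c_1\gamma_1\gamma_2\ge\gamma_2^3/2$, and so $\lambda>\gamma_2/2$. By (6), we have $H\le\lambda+\gamma_2/2\le2\lambda$ and $\tau=c_1/(2nH)\ge S/16$.

The integrand in (7) is concave on $[0,\tau]$ and vanishes at $0$. Its integral is therefore at least $\tau/2$ times its value at $\tau$. Using $1-e^{-x}\ge\frac12\min\{1,x\}$ for $x\ge0$, we get

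$$r\ge\frac{3\gamma_2\tau}{4n}+\frac1{32}\min\{\gamma_2\tau,\gamma_1\tau^2\}\ge\frac{U(\tau)}{32}.$$

Since $U$ is increasing and $U(S/16)\ge U(S)/256$, it follows that $r\ge2^{-13}\rho B$. □

### A.5 Proof of Lemma 6

*Proof.* Fix a node loss $f$, a point $\theta$ and a unit vector $e$. Let $\phi(t)=e^\top\nabla f(\theta+te)$ and $a=\phi'(0)\ge0$. We have $|\phi|\le c_1$ and $\phi'(t)\ge a-\gamma_1|t|$, so

$$2c_1\ge\int_{-a/\gamma_1}^{a/\gamma_1}\phi'(t)\,dt\ge\frac{a^2}{\gamma_1}.$$

Thus $0\le e^\top\nabla^2f(\theta)e\le\sqrt{2c_1\gamma_1}$ for all $\theta$ and $e$, which proves the claim. □
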